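# Equilibrium Selection by Discounted Stochastic Fictitious Play in Asymmetric Coordination Games

Claude

*Autonomous unpublished manuscript*

In this paper I study which equilibrium prevails when players face payoff shocks and discount their past observations. Williams (2018) found that the risk dominant equilibrium prevails in symmetric 2×2 games. I remove the symmetry. For every 2×2 coordination game with logit choice, I find closed form exponents for the transition times and the long run odds of the two equilibria, as the gain and the noise become small at any relative speed. Apart from ties, these determine the selected equilibrium. It can differ from the risk dominant one, however large the margin of risk dominance. At any fixed level of log-concave noise, I show that a 2×2 equilibrium is selected if its smaller and larger deviation losses exceed their counterparts at the other equilibrium. This gives risk dominance in all 2×2 coordination games with an exact potential. Under logit choice, a related sufficient condition applies with any number of players and actions.

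## 1. INTRODUCTION

Players who gradually forget the past never settle permanently on an equilibrium. A run of unusual payoff shocks eventually carries their beliefs from one equilibrium to another, and so equilibria can be ranked by the time spent near each. Williams (2018) developed this idea for a discounted version of the stochastic fictitious play of Fudenberg and Kreps (1993). His selection result (Theorem 5.1) is that in symmetric 2×2 games, beliefs concentrate at the risk dominant equilibrium as the weight on new observations, or gain, becomes small. His argument works with paths along which the two players' beliefs coincide, which is not possible once the players differ. For other games he gives a variational problem to be solved numerically.

In this paper I extend his theorem in two directions. The first keeps the noise fixed. In a 2×2 coordination game, each pure equilibrium has two deviation losses, one for each player. I show that an equilibrium is selected if its smaller loss exceeds the smaller loss at the other equilibrium, and likewise for the larger loss. This holds for all shocks with a positive log-concave density, and the concentration is exponential in the inverse of the gain. Symmetric games are a special case, as are all 2×2 coordination games with an exact potential. For logit choice I give a related sufficient condition for arbitrary finite games. It restricts the noise level only when some player has more than two actions.

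The second direction, which is the main contribution, covers every 2×2 coordination game when choice is logit and the noise is small. I solve the escape problem in closed form. Along the cheapest escape, the players begin making mistakes at generally different dates, and the first to make his opponent indifferent keeps her so until she catches up. The resulting selection criterion is not risk dominance. An equilibrium can lose even though its product of deviation losses is arbitrarily many times that of its rival.

The study of selection through rare transitions goes back to Kandori, Mailath, and Rob (1993) and Young (1993), who build on Freidlin and Wentzell (1998). Blume (2003) showed, for symmetric 2×2 population games, that a symmetry of the noise preserves risk dominance. The same kind of symmetry drives my fixed noise results. The closest precedent for my small noise results is Staudigl (2012), who solved asymmetric binary population games by optimal control. Sandholm and Staudigl (2016) developed that method further, and I borrow it here. Hwang and Rey-Bellet (2021) showed that, under a bandwagon condition, the cheapest logit escape in a large population repeats a single kind of mistake. In those models the state is a distribution of current actions, and paths are charged for moving it. Here a belief decays unless it is renewed, so holding it in place is also costly, and both players make mistakes. Aurell and Karreskog (2020) study exponentially weighted beliefs under sampling, and prove concentration on the union of the minimal sets closed under best replies.

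Section 2 describes the model. Section 3 gives the fixed noise results, and Section 4 solves the escape problem and derives the selection criterion. Section 5 contains examples and Section 6 concludes. The proofs are in Appendix A.

## 2. DISCOUNTED STOCHASTIC FICTITIOUS PLAY

There are $n$ players. Player $i$ has actions $1,\dots,N_i$, with $N_i\ge2$, and mean payoff function $U_i$. At date $t$ the others believe that he plays the mixed action $\theta_{i,t}$, independently of the remaining players. Each player adds a private shock to the expected payoff of each of his actions, and chooses the action with the largest sum. Beliefs are then revised with a constant gain $\varepsilon\in(0,1)$:

$$\theta_{i,t+1}(k)=(1-\varepsilon)\theta_{i,t}(k)+\varepsilon 1_{\{i\text{ plays }k\text{ at }t\}}. \tag{1}$$

**Assumption 2.1.** *The shocks are independent across actions, players and dates. They have a common density which is positive and log-concave on $\mathbb R$.*

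This assumption is maintained throughout. It includes normal shocks. It also includes the *logit case* of extreme value shocks, where an action with expected payoff $w$ is chosen with probability proportional to $e^{\lambda w}$. The difference of two shocks has a symmetric, positive, log-concave density $f$, with distribution function $F$.

Write $x_i=\theta_i(1)$, and let $G^i(\theta)$ be the probability that $i$ plays action 1. The chain (1) is Feller on a compact space, so it has an invariant distribution. I let $\mu^\varepsilon$ denote any invariant distribution. A rest point of the mean dynamics is the *stochastically stable equilibrium* if $\mu^\varepsilon$ converges to the point mass there as $\varepsilon\to0$.

A *2×2 coordination game* has strict equilibria $A$, where both play 1, and $B$, where both play 2. Let $\alpha_i>0$ and $\beta_i>0$ be player $i$'s losses from deviating at $A$ and at $B$. Following Harsanyi and Selten (1988), $A$ is *risk dominant* if $\alpha_1\alpha_2>\beta_1\beta_2$. In these games I write $(x,y)$ for $(x_1,x_2)$, so that $A$ is the corner $(1,1)$ and $B$ is the corner $(0,0)$. Define

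$$a=\alpha_1+\beta_1,\qquad b=\alpha_2+\beta_2,\qquad p=\beta_2/b,\qquad q=\beta_1/a .$$

The mixed equilibrium is $(p,q)$, and $A$ is risk dominant exactly when $p+q<1$. The choice probabilities are $G^1(y)=F(a(y-q))$ and $G^2(x)=F(b(x-p))$, and the mean dynamics are

$$\dot x=G^1(y)-x,\qquad \dot y=G^2(x)-y. \tag{2}$$

The rest points of (2) are ordered. The largest is the perturbed version of $A$.

## 3. STOCHASTIC STABILITY WITH FIXED NOISE

In this section I first give a general bound on the invariant distribution, and then apply it to particular classes of games.

### 3.1. A General Bound

The following condition says that choices favor action 1 when compared with their mirror image.

**Assumption 3.1.** *There are functions $g_i:[0,1]^n\to(0,1)$, nondecreasing and Lipschitz with constant $L\ge1$ in the maximum norm, a map $i\mapsto i^*$ of the players with $(i^*)^*=i$, and a number $\delta>0$, such that for every $i$:*

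*(i) $G^i(\theta)\ge g_i(x)$ for all $\theta$;*

*(ii) $g_i(x)+g_{i^*}(x')\ge1+\delta$ whenever $x_j+x'_{j^*}=1$ for all $j$.*

**Theorem 3.1.** *Under Assumption 3.1, for every gain $\varepsilon\in(0,1)$, every $0<\eta\le\delta/(2L)$ and every player $i$,*

$$\mu^\varepsilon\left(x_i+x_{i^*}<1-\eta\right)\le\exp\left(-\frac{\pi\delta^2\eta}{16\,\varepsilon}\right).$$

The theorem makes no assumption about the limit sets of the mean dynamics. Its proof shows that the shock histories producing low beliefs are far from their own mirror images, so that Gaussian concentration makes them rare. Using concentration to sharpen a monotone comparison is familiar from work on threshold phenomena, beginning with Margulis (1974).

### 3.2. Application to 2×2 Games

**Theorem 3.2.** *In a 2×2 coordination game, suppose that*

$$\min\{\alpha_1,\alpha_2\}>\min\{\beta_1,\beta_2\}\quad\text{and}\quad\max\{\alpha_1,\alpha_2\}>\max\{\beta_1,\beta_2\}. \tag{3}$$

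*Then for any shocks satisfying Assumption 2.1, the largest rest point $\bar\theta$ of (2) is linearly stable and is the stochastically stable equilibrium. For each $r>0$ there are $K,c>0$ such that $\mu^\varepsilon(\|\theta-\bar\theta\|>r)\le Ke^{-c/\varepsilon}$ for all $\varepsilon$.*

A 2×2 coordination game has an exact potential precisely when $a=b$. In that case $p+q<1$ gives $\alpha_1>\beta_2$ and $\alpha_2>\beta_1$, which imply (3). Thus we have the following.

**Corollary 3.1.** *In a 2×2 coordination game with an exact potential, the perturbed version of a risk dominant equilibrium is stochastically stable for any shocks satisfying Assumption 2.1.*

The theorem of Williams (2018) is the case $a=b$ and $p=q$.

### 3.3. Application to Larger Games

Now consider any finite game. For a set $S$ of opponents of player $i$, let

$$\Delta_i(S)=\min\left\{U_i(1,s_{-i})-U_i(k,s_{-i}) : k\ne1,\ s_j=1\text{ for all }j\in S\right\}.$$

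This is the advantage that action 1 is sure to have when the players in $S$ use it. Let $\gamma_i=\min_S[\Delta_i(S)+\Delta_i(S^c)]$, where $S^c$ consists of the remaining opponents.

**Theorem 3.3.** *In the logit case, suppose that $\lambda\gamma_i>2\log(N_i-1)$ for every $i$, and let*

$$\underline x_i=\frac1{1+(N_i-1)e^{-\lambda\gamma_i/2}} .$$

*For each $r>0$ there are $K,c>0$ such that $\mu^\varepsilon(x_i<\underline x_i-r)\le Ke^{-c/\varepsilon}$ for all $i$ and $\varepsilon$.*

The bound $\underline x_i$ exceeds one half and tends to one as $\lambda\to\infty$. For example, suppose two players both receive $w_k$ when they match on action $k$ and zero otherwise, with $w_1>w_2\ge\dots\ge w_N>0$. Then $\gamma_i=w_1-w_2$, so the efficient equilibrium prevails for small noise. If instead each link of a network without isolated players carries a symmetric 2×2 coordination game in which $A$ is risk dominant, the hypothesis holds for every $\lambda>0$.

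## 4. ESCAPE AND SELECTION IN GENERAL 2×2 GAMES

Condition (3) is silent when one equilibrium has both the largest and the smallest loss. In this section I treat all 2×2 coordination games in the logit case.

### 4.1. The Cost of Escape

Let $u,v\in[0,1]$ be the current frequencies with which the players use action 1. On the slow time scale, beliefs obey

$$\dot x=u-x,\qquad\dot y=v-y. \tag{4}$$

A *path* is a solution of (4) on a finite interval, with measurable controls. Its *cost* is the integral of the expected payoff that the players forgo:

$$\ell=a\left[(q-y)^+u+(y-q)^+(1-u)\right]+b\left[(p-x)^+v+(x-p)^+(1-v)\right]. \tag{5}$$

Write $\bar p=1-p$ and $T_p=-\log\bar p$, and likewise for $q$. The *staggered path with lag* $\tau\in[-T_q,T_p]$ starts from $(0,0)$. Player 1 uses $u=0$ until date 0, then $u=1$ until $x$ reaches $p$ at date $T_p$, and then $u=p$, which holds $x$ fixed. Player 2 does the same, with starting date $\tau$ and target $q$. The path ends on reaching $(p,q)$.

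At date $s$ the gap $p-x$ equals $\psi_p(s)=(\min\{1,e^{-s}\}-\bar p)^+$. Its integral over $[s,\infty)$ is

$$\Psi_p(s)=\begin{cases}p-\bar pT_p-ps,&s\le0,\\ e^{-s}-\bar p(1+T_p-s),&0\le s\le T_p,\\ 0,&s\ge T_p.\end{cases}$$

Hence the staggered path costs

$$J(\tau)=a\left[\Psi_q(-\tau)-\bar p\,\Psi_q(T_p-\tau)\right]+b\left[\Psi_p(\tau)-\bar q\,\Psi_p(T_q+\tau)\right]. \tag{6}$$

Let $C(a,b,p,q)$ be the minimum of $J$ over $[-T_q,T_p]$. Exchanging the players gives $C(a,b,p,q)=C(b,a,q,p)$, so it is enough to compute $C$ for $p\le q$.

**Theorem 4.1.** *The least cost of a path from $(0,0)$ to $\{x\ge p,\ y\ge q\}$ is $C(a,b,p,q)$. If $p\le q$ and $\kappa=b/a$, then $C=J(\log z)$, where:*

*1. for $\kappa<\bar q/\bar p$, $z$ is the larger root of $z^2-[\bar q+\kappa(p+\bar p\bar q)]z+\kappa\bar q^2$;*

*2. for $\bar q/\bar p\le\kappa\le1+q-p$, $z=(\kappa+\bar q)/(1+\bar p)$;*

*3. for $\kappa>1+q-p$, $z$ is the smaller root of $\bar p^2z^2-[q+\bar p\bar q+\kappa\bar p]z+\kappa$.*

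*In each case $\log z$ lies in $(-T_q,T_p)$ and is the only zero of $J'$ on that interval.*

Because the best lag is interior, both players bear part of the cost. Relabeling the actions gives the reverse transition, so I define

$$V_{BA}=C(a,b,p,q),\qquad V_{AB}=C(a,b,1-p,1-q). \tag{7}$$

### 4.2. The Invariant Distribution

Let $A_r=\{x,y\ge1-r\}$ and $B_r=\{x,y\le r\}$, where $0<r<\frac12\min\{p,q,\bar p,\bar q\}$. Let $\zeta(D)$ be the first date at which beliefs lie in a set $D$.

**Theorem 4.2.** *Consider any 2×2 coordination game in the logit case. Let $\varepsilon\to0$ and $\lambda\to\infty$, at any relative speed.*

*1. The mean transition times satisfy*

$$\frac\varepsilon\lambda\log E_{(0,0)}\,\zeta(A_r)\to V_{BA},\qquad \frac\varepsilon\lambda\log E_{(1,1)}\,\zeta(B_r)\to V_{AB}.$$

*2. The long run odds satisfy*

$$\frac\varepsilon\lambda\log\frac{\mu^\varepsilon(A_r)}{\mu^\varepsilon(B_r)}\to V_{AB}-V_{BA}.$$

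*3. If $V_{AB}>V_{BA}$, there are $c,\lambda_0,\varepsilon_0>0$ such that $\mu^\varepsilon(A_r)\ge1-e^{-c\lambda/\varepsilon}$ whenever $\lambda\ge\lambda_0$ and $\varepsilon\le\varepsilon_0$. If $V_{AB}<V_{BA}$, the same holds for $B_r$.*

Part 3 applies in particular when the noise is fixed at any $\lambda\ge\lambda_0$ and only the gain vanishes. In its two cases I say that $A$, or $B$, is *selected for small noise*. Ties occur only at a threshold.

**Corollary 4.1.** *In the logit case, for each $b/a$ and $q$ there is a unique $p^*\in(0,1)$ at which $V_{AB}=V_{BA}$. For small noise, $A$ is selected if $p<p^*$ and $B$ is selected if $p>p^*$.*

## 5. EXAMPLES

### 5.1. Symmetric Games

When $a=b$ and $p=q$, Theorem 4.1 gives $z=1$. The players start together, and

$$V_{BA}=2a\left[p+(1-p)\log(1-p)\right].$$

Example 3.1 of Williams (2018) has $a=5$ and $p=2/5$, so $V_{BA}\approx0.935$ and $V_{AB}\approx2.335$. The rates in his Table 1 for $\lambda=20$ are close to half of $\lambda V$. This is consistent with a one-dimensional reduction that counts one player's choices.

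### 5.2. A Failure of Risk Dominance

Risk dominance would put the threshold in Corollary 4.1 at $1-q$. The next example shows that this is not correct in general.

**Example 5.1.** For $k>0$ and $w\ge1$, let the mean payoffs be as follows, with player 1 choosing the row:

| | 1 | 2 |
|---|---|---|
| **1** | $k,\ k$ | $0,\ 0$ |
| **2** | $0,\ 0$ | $1,\ w$ |

Here $a\bar q=b\bar p=k$, which gives $J'(T_p-T_q)=0$. Evaluating (6) at this lag,

$$V_{BA}=2-2k\log\left(1+\frac1k\right)+\log\frac{k+w}{k+1}\ \ge\ \log\frac{k+w}{k+1}. \tag{8}$$

For the reverse transition, the largest admissible lag has player 1 make all the mistakes. Its cost is an upper bound:

$$V_{AB}\le k\log\left(1+\frac kw\right)+\frac k{k+w}\left(k-\log(k+1)\right)\ \le\ \frac{2k^2}w. \tag{9}$$

With $k=5$ and $w=24$, equilibrium $A$ is risk dominant. But (8) and (9) give $V_{BA}>1.75$ and $V_{AB}<1.5$, so $B$ is selected for small noise. Table 1 evaluates the formula of Theorem 4.1 for several games.

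**TABLE 1.** Transition costs in Example 5.1 with $k=5$.

| $w$ | $V_{BA}$ | $V_{AB}$ | Risk dominant | Selected |
|---|---|---|---|---|
| 16 | 1.430 | 2.065 | $A$ | $A$ |
| 20 | 1.604 | 1.726 | $A$ | $A$ |
| 24 | 1.752 | 1.480 | $A$ | $B$ |
| 30 | 1.940 | 1.219 | $B$ | $B$ |

Now fix $\rho>1$, set $w=k^2/\rho$, and let $k$ grow. The bound (9) stays at $2\rho$, while (8) diverges. This proves the following.

**Corollary 5.1.** *For every $\rho>1$ there is a 2×2 coordination game with $\alpha_1\alpha_2=\rho\,\beta_1\beta_2$ in which, under logit choice, $B$ is selected for small noise.*

Discounting explains the result. At $B$, player 2 is unwilling to switch until she is almost sure that player 1 will. Each new observation removes only a fixed fraction of her remaining doubt, so convincing her takes a long run of mistakes.

## 6. CONCLUSION

Discounted stochastic fictitious play selects the risk dominant equilibrium in all 2×2 coordination games with an exact potential, at any level of log-concave noise. In general 2×2 coordination games with small logit noise it follows a different criterion, given explicitly by (6) and (7). Outside condition (3), I have not determined the selection for normal shocks or for moderate noise. For larger games I have given only a sufficient condition.

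## APPENDIX A: Proofs

### A.1. THE GENERAL BOUND

I use the following inequality of Maurey (1991). If two Borel sets in Euclidean space are at distance at least $d$, the product of their standard Gaussian measures is at most $e^{-d^2/4}$.

*Proof (Theorem 3.1).* Let $\xi_{j,t}$ be independent standard normal variables, with distribution function $\Phi$. Define an auxiliary process by

$$X_{j,t+1}=(1-\varepsilon)X_{j,t}+\varepsilon I_{j,t},\qquad I_{j,t}=1_{\{\Phi(\xi_{j,t})\le g_j(X_t)\}}.$$

*Step 1: a bound at each date.* Start $X$ at $(1,\dots,1)$ and fix a date $m$. Let $Z\subset\mathbb R^{nm}$ be the set of inputs $\xi$ for which $X_{i,m}+X_{i^*,m}<1-\eta$. Take $\xi,\xi'\in Z$, with trajectories $X,X'$. Call $(j,t)$ *exceptional* if $\Phi(\xi_{j,t})+\Phi(\xi'_{j^*,t})>1+\delta/2$.

Suppose there are at most $\eta/\varepsilon$ exceptional pairs. Put $Y_{j,t}=X_{j,t}+X'_{j^*,t}-1$. Then $Y_{j,0}=1$ and

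$$Y_{j,t+1}=(1-\varepsilon)Y_{j,t}+\varepsilon\left(I_{j,t}+I'_{j^*,t}-1\right).$$

At any date when all the $Y_{j,t}$ are at least $-\eta$, Assumption 3.1 gives

$$g_j(X_t)+g_{j^*}(X'_t)\ge1+\delta-L\eta\ge1+\delta/2 .$$

At such a date $I_{j,t}+I'_{j^*,t}\ge1$ unless $(j,t)$ is exceptional. Each exceptional pair subtracts at most $\varepsilon$, so by induction $Y_{j,t}\ge-\eta$ for all $j$ and $t\le m$. But $\xi,\xi'\in Z$ implies $Y_{i,m}+Y_{i^*,m}<-2\eta$, a contradiction.

So there are more than $\eta/\varepsilon$ exceptional pairs. At each one $\Phi(\xi_{j,t})-\Phi(-\xi'_{j^*,t})>\delta/2$. Since $\Phi'\le1/\sqrt{2\pi}$, this gives $\xi_{j,t}+\xi'_{j^*,t}>\delta\sqrt{\pi/2}$. Hence the squared distance from $Z$ to its image under the orthogonal map $(\xi_{j,t})\mapsto(-\xi_{j^*,t})$ is at least $\pi\delta^2\eta/(2\varepsilon)$. The two sets have equal Gaussian measure, so

$$P\left(X_{i,m}+X_{i^*,m}<1-\eta\right)\le\exp\left(-\frac{\pi\delta^2\eta}{16\varepsilon}\right). \tag{A.1}$$

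*Step 2: the initial condition is forgotten.* This is a standard property of such learning models (see Norman, 1968). Choose $g_0>0$ with $g_0\le g_j\le1-g_0$ for all $j$. Run two copies of $X$ with the same inputs, from any two states. While their indicators agree, their distance shrinks by the factor $1-\varepsilon$ each period. So the indicators agree forever with probability at least

$$\prod_{t\ge0}\max\left\{2g_0,\ 1-L(1-\varepsilon)^t\right\}^n>0 .$$

Restarting after each disagreement shows that almost surely there are finitely many disagreements. The distance between the copies therefore tends to zero.

*Step 3: comparison with beliefs.* Draw $\theta_0$ from $\mu^\varepsilon$. Let player $j$ choose action 1 exactly when $\Phi(\xi_{j,t})\le G^j(\theta_t)$, with independent randomization deciding among his other actions. If $X_0=x_0$, then Assumption 3.1(i) and monotonicity give $x_t\ge X_t$ for all $t$. By stationarity and Step 2, $\mu^\varepsilon(x_i+x_{i^*}<1-\eta)$ is at most the bound in (A.1) with $\eta$ replaced by any $\eta'\in(0,\eta)$. Now let $\eta'\uparrow\eta$. ∎

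### A.2. SELECTION WITH FIXED NOISE

*Proof (Theorem 3.2).* Take $g_i=G^i$, and note that $F(s)+F(t)>1$ whenever $s+t>0$. By (3), at least one of two cases holds.

*Case I: $\alpha_1>\beta_1$ and $\alpha_2>\beta_2$.* Take $i^*=i$. For player 1 we have $a(y-q)+a(1-y-q)=\alpha_1-\beta_1>0$, and similarly for player 2.

*Case II: $\alpha_1>\beta_2$ and $\alpha_2>\beta_1$.* Let $i^*$ be the opponent of $i$. For $y\in[0,1]$,

$$a(y-q)+b(1-y-p)=(\alpha_1-\beta_2)y+(\alpha_2-\beta_1)(1-y)>0. \tag{A.2}$$

In either case compactness gives Assumption 3.1 for some $\delta>0$. Put $\eta=\delta/(2L)$. Let $R$ be the subset of the unit square where $x,y\ge(1-\eta)/2$ in Case I, and where $x+y\ge1-\eta$ in Case II. By Theorem 3.1, $\mu^\varepsilon(R^c)$ is exponentially small in $1/\varepsilon$.

*Step 1: $R$ is forward invariant under (2).* In Case I, on $R$ we have $G^i\ge(1+\delta)/2-L\eta/2>1/2$. So any coordinate that is at most $1/2$ is strictly increasing. In Case II, when $1-\eta\le x+y\le1$ we have $G^1(y)+G^2(x)\ge1+\delta-L\eta>1$. So $x+y$ is strictly increasing there. It also follows that rest points in $R$ have $x,y>1/2$ in Case I, and $x+y>1$ in Case II.

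*Step 2: rest points in $R$ are linearly stable.* Jensen's inequality and the concavity of $\log f$ give

$$F(s)-F(t)\ge(s-t)\sqrt{f(s)f(t)}\qquad(s\ge t). \tag{A.3}$$

At a rest point put $s_1=a(y-q)$ and $s_2=b(x-p)$, so that $x=F(s_1)$ and $y=F(s_2)$. The Jacobian of (2) has eigenvalues $-1\pm\sqrt{abf(s_1)f(s_2)}$.

In Case I, $q<1/2$, so (A.3) gives

$$2x-1=F(s_1)-F(-s_1)\ge2s_1f(s_1)>a(2y-1)f(s_1).$$

Similarly $2y-1>b(2x-1)f(s_2)$. Multiplying yields $abf(s_1)f(s_2)<1$.

In Case II, put $d=x+y-1>0$. Applying (A.2) at $y$ and at $1-x$ gives $s_1+s_2>d\max\{a,b\}$. Then

$$d=F(s_1)-F(-s_2)>d\max\{a,b\}\sqrt{f(s_1)f(s_2)},$$

and again $abf(s_1)f(s_2)<1$.

*Step 3: convergence.* The set $R$ is compact, convex and forward invariant, so it contains a rest point. Raising a coordinate never leads out of $R$. So the rest points in $R$ correspond to the zeros of $G^1(G^2(x))-x$ on an interval ending at 1. By Step 2 this function has negative derivative at each such zero. Hence $R$ contains exactly one rest point, and it is the largest, $\bar\theta$.

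The divergence of (2) is $-2$, which excludes periodic orbits. By the Poincaré-Bendixson theorem and the stability of $\bar\theta$, every solution in $R$ converges to $\bar\theta$. By compactness there is a time $T$ after which all of them are within $r/2$ of $\bar\theta$.

The Azuma-Hoeffding and Gronwall inequalities show that over $m=\lceil T/\varepsilon\rceil$ periods, beliefs stay within $r/2$ of the solution of (2) except with exponentially small probability, uniformly in the initial state. (This is the usual deterministic approximation, as in Benaïm and Weibull, 2003.) The theorem follows from

$$\mu^\varepsilon(\|\theta-\bar\theta\|>r)\le\mu^\varepsilon(R^c)+\sup_{\theta\in R}P_\theta(\|\theta_m-\bar\theta\|>r).\qquad∎$$

*Proof (Theorem 3.3).* Let $d_i(x)=E\Delta_i(S)$, where $S$ contains each opponent $j$ independently with probability $x_j$. Since $\Delta_i$ is nondecreasing in $S$, the polynomial $d_i$ is nondecreasing on the cube. The expected advantage of action 1 over any other action is at least $d_i(x)$. With $\Lambda(s)=1/(1+e^{-s})$, it follows that

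$$G^i(\theta)\ge g_i(x):=\Lambda\left(\lambda d_i(x)-\log(N_i-1)\right).$$

Also $d_i(x)+d_i(\mathbf 1-x)=E[\Delta_i(S)+\Delta_i(S^c)]\ge\gamma_i$. Thus Assumption 3.1 holds with $i^*=i$, and $g_i(\frac12,\dots,\frac12)\ge\underline x_i$.

We may assume $r<1$. Choose $\eta\le\delta/(2L)$ with $L\eta/2\le r/3$, and put $m=\lceil\log(3/r)/\varepsilon\rceil$. Run the stationary chain for $m$ periods. By Theorem 3.1 and a union bound, except with exponentially small probability, all the $x_j$ remain at least $(1-\eta)/2$. On this event $G^i(\theta_t)\ge\underline x_i-r/3$ throughout.

By (1), $x_{i,m}$ is at least the sum over $t<m$ of the indicators that $i$ plays 1, with weights $\varepsilon(1-\varepsilon)^{m-1-t}$. The weights sum to at least $1-r/3$, so on this event the weighted sum of the $G^i(\theta_t)$ is at least $\underline x_i-2r/3$. The squared weights sum to at most $\varepsilon$. By the Azuma-Hoeffding inequality, the first sum falls short of the second by more than $r/3$ with probability at most $e^{-r^2/(18\varepsilon)}$. ∎

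### A.3. THE CONTROL PROBLEM

*Proof (Theorem 4.1).* Staggered paths attain the cost $C$. For the lower bound I replace $\ell$ by the smaller function

$$\ell_0=a(q-y)^+u+b(p-x)^+v,$$

which agrees with $\ell$ on staggered paths. Waiting at $(0,0)$ is free, so it suffices to consider each fixed horizon $T>\max\{T_p,T_q\}$, with the constraints $x(T)\ge p$ and $y(T)\ge q$. The controls are weakly compact, and weak convergence of controls implies uniform convergence of states and convergence of costs. So a minimizer exists.

*Step 1: necessary conditions.* I apply the maximum principle for autonomous problems whose data are Lipschitz in the state (Clarke, 2013, Theorem 22.26). It provides $\nu\in\{0,1\}$ and absolutely continuous $P,Q$, with $(\nu,P,Q)\neq0$, having three properties.

- Almost everywhere, the controls maximize $H=P(u-x)+Q(v-y)-\nu\ell_0$, and the maximum is constant in time.
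- Almost everywhere, $\dot P=P-\nu bv\chi_1$ and $\dot Q=Q-\nu au\chi_2$. Here $\chi_1$ is 1 if $x<p$, is 0 if $x>p$, and lies in $[0,1]$ if $x=p$. The function $\chi_2$ is related to $y$ and $q$ in the same way.
- $P(T),Q(T)\ge0$, with $P(T)=0$ if $x(T)>p$ and $Q(T)=0$ if $y(T)>q$.

Integrating backward gives $P,Q\ge0$. If $\nu=0$, then one costate, say $P$, is positive throughout. Then $u=1$ throughout, so $x(T)>p$ and $P(T)=0$, a contradiction. Hence $\nu=1$.

Define $S_1=P-a(q-y)^+$ and $S_2=Q-b(p-x)^+$. Almost everywhere, $u=1$ where $S_1>0$ and $u=0$ where $S_1<0$, and likewise for $v$ and $S_2$. The maximized Hamiltonian is $S_1^++S_2^+-Px-Qy$. It is continuous and constant, and it is nonnegative at date 0. Therefore $S_1^++S_2^+\ge Px+Qy$ at all dates. In particular,

$$\begin{aligned}S_1=0,\ x>0,\ y<q&\ \Longrightarrow\ S_2>0,\\ S_2=0,\ y>0,\ x<p&\ \Longrightarrow\ S_1>0.\end{aligned} \tag{A.4}$$

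On any interval where $y<q$ and $v=1$, differentiation gives

$$\frac d{dt}\left(e^{-t}S_1\right)=e^{-t}\Gamma,\qquad\Gamma=a(1+q-2y)-b\chi_1. \tag{A.5}$$

Let $t_1$ and $t_2$ be the last dates at which $x=0$ and $y=0$, respectively. A positive coordinate never returns to zero, so $u=0$ before $t_1$ and $v=0$ before $t_2$. Let $t_x$ and $t_y$ be the first dates at which $x=p$ and $y=q$.

*Step 2: $S_1\ge0$ on $(t_1,t_y)$.* Suppose $S_1(t)<0$ at such a date. Let $(s_0,s_1)$ be the largest interval in $(0,t_y)$ containing $t$ on which $S_1<0$. There $u=0$, so $x(s_0)\ge x(t)>0$. Thus $s_0>0$ and $S_1(s_0)=0$. By (A.4), $S_2>0$ and $v=1$ near $s_0$.

If $x(s_0)>p$, then $\Gamma>0$ near $s_0$, and (A.5) makes $S_1$ positive just after $s_0$. This is impossible, so $x(s_0)\le p$, and $x<p$ on $(s_0,s_1]$.

At a first zero of $S_2$ in $(s_0,s_1)$ we would have $y>0$ and $x<p$, and (A.4) would give $S_1>0$. So there is no such zero, $v=1$ on the whole interval, and $\Gamma=a(1+q-2y)-b$ is strictly decreasing there. Its limit at $s_0$ is at most zero, because $S_1$ becomes negative. Hence (A.5) gives $S_1(s_1)<0$. Maximality then forces $s_1=t_y$. But $S_1(t_y)=P(t_y)\ge0$, a contradiction.

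*Step 3: $u=1$ at almost every date in $(t_1,t_y)$ with $x\ne p$.* Suppose $S_1(t)=0$ at a date in $(t_1,t_y)$ with $x(t)\ne p$. Near $t$ we have $v=1$ by (A.4), and $\chi_1$ is constant. So $\Gamma$ is continuous and strictly decreasing near $t$. By Step 2, $t$ is a local minimum of $e^{-t}S_1$, so $\Gamma(t)=0$. Then $S_1<0$ just after $t$, contradicting Step 2. Thus $S_1>0$ at all these dates. In the same way, $v=1$ at almost every date in $(t_2,t_x)$ with $y\ne q$.

*Step 4: comparison with a staggered path.* Exchanging the players if needed, assume $t_x\le t_y$. By Step 3, $t_x=t_1+T_p$, and $x\ge p$ on $[t_x,t_y]$. Also, up to date $t_x$ the minimizer is a time shift of the staggered path with lag

$$\tau=\min\{t_2,t_x\}-t_1\in[T_p-T_q,\ T_p].$$

After $t_x$, let $\hat y$ solve (4) with $v=1$ and $\hat y(t_x)=y(t_x)$. Then $\hat y\ge y$, and $\hat y$ reaches $q$ at a date $\hat t\le t_y$. The remaining cost of the minimizer is at least

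$$a\int_{t_x}^{\hat t}(q-\hat y)(x+\dot x)\,dt=ap\int_{t_x}^{\hat t}(q-\hat y)\,dt+a\int_{t_x}^{\hat t}(x-p)(1+q-2\hat y)\,dt .$$

The equality is an integration by parts, whose boundary terms vanish. The last integral is nonnegative, and the first term on the right is the remaining cost of the staggered path. So the total cost is at least $J(\tau)\ge C$.

*Step 5: the best lag.* From (6),

$$J'(\tau)=a\left[\psi_q(-\tau)-\bar p\,\psi_q(T_p-\tau)\right]-b\left[\psi_p(\tau)-\bar q\,\psi_p(T_q+\tau)\right].$$

Let $p\le q$ and $z=e^\tau$. The continuous function $zJ'/a$ has three pieces:

- on $[\bar q,\bar q/\bar p]$ it is the convex quadratic in part 1 of the theorem;
- on $[\bar q/\bar p,1]$ it is $pz[(1+\bar p)z-\bar q-\kappa]$;
- on $[1,1/\bar p]$ it is the negative of the quadratic in part 3, and so is concave.

At $z=\bar q,\ \bar q/\bar p,\ 1,\ 1/\bar p$ the values of $J'/a$ are

$$-\kappa pq,\qquad p(\bar q/\bar p-\kappa),\qquad p(1+q-p-\kappa),\qquad pq .$$

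A convex function that is negative at the left end of an interval has at most one zero there, and is positive after it. A concave function that is positive at the right end has at most one zero, and is negative before it. Hence $J'$ has exactly one zero, where it changes from negative to positive. The four values place this zero as stated. ∎

### A.4. TRANSITION TIMES AND THE INVARIANT DISTRIBUTION

*Proof (Theorem 4.2).* The argument uses excursions, in the manner of Freidlin and Wentzell (1998), with a counting estimate in place of a large deviation principle. Put $\omega=\lambda/\varepsilon$ and $h=-\log(1-\varepsilon)$, so that $h/\varepsilon\to1$. All $o(1)$ terms refer to the joint limit and are uniform in the initial state. Let $D_r=\{x\le p+r,\ y\le q+r\}$. This set contains $B_r$ and is disjoint from $A_r$.

*Step 1: counting histories.* Fix $T$ and let $m=\lceil T/h\rceil$. A history of $m$ action profiles defines controls with values in $\{0,1\}$, constant on intervals of length $h$. The resulting path equals $\theta_t$ at time $th$.

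Let $\Sigma$ be the sum of the losses (5) over the $m$ periods. An action with loss $l$ is chosen with probability between $\frac12e^{-\lambda l}$ and $e^{-\lambda l}$. So the history has probability between $4^{-m}e^{-\lambda\Sigma}$ and $e^{-\lambda\Sigma}$. The cost of its path differs from $h\Sigma$ by at most $(a+b)mh^2=o(1)$. There are $4^m=e^{\omega\,o(1)}$ histories. Therefore:

(a) any set of histories with costs at least $c$ has probability at most $e^{-\omega(c-o(1))}$;

(b) a history with cost $c+o(1)$ has probability $e^{-\omega(c+o(1))}$.

*Step 2: reaching $A_r$.* Follow the best staggered path to $(p,q)$, and then use $u=v=1$, which is free, until $x,y>1-r$. Approximate these controls by histories whose cumulative numbers of plays of action 1, times $h$, stay within $h$ of the integrals of $u$ and $v$. These controls converge weakly as $h\to0$. So for small $h$ the histories end in $A_r$ and cost $V_{BA}+o(1)$.

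By (b), $P_{(0,0)}(\theta_m\in A_r)\ge e^{-\omega(V_{BA}+o(1))}$. The $G^i$ are increasing, so coupling with common shocks extends this bound to every initial state. Repeated trials give

$$\sup_\theta E_\theta\,\zeta(A_r)\le e^{\omega(V_{BA}+o(1))}. \tag{A.6}$$

*Step 3: lingering is costly.* Fix $T_0>\max\{T_p,T_q\}+\log(2/r)$. Consider the paths on $[0,T_0]$ that satisfy

$$\max\{x-p,\ y-q\}\ge r/2\ \text{ throughout},\qquad\min\{x(T_0),y(T_0)\}\le1-r/2. \tag{A.7}$$

I claim that their costs are at least some $c_0>0$. By compactness it is enough to exclude cost zero.

A path of cost zero has $v=1$ where $x>p$ and $u=1$ where $y>q$. While $y\le q$, (A.7) forces $x\ge p+r/2$, so $y$ reaches $q$ by date $T_q$ and then passes it. The case $x\le p$ is symmetric. Thus after date $\max\{T_p,T_q\}$ the path lies in $\{x>p,\ y>q\}$, where $u=v=1$. Both coordinates then exceed $1-r/2$ at $T_0$, contradicting (A.7).

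*Step 4: leaving $A_r$.* Take a path from $A_r$ to $D_r$ and apply its controls from $(1,1)$ instead. Each coordinate changes by at most $re^{-t}$. So the cost rises by at most $(a+b)r$, and the new path ends in $D_{2r}$. Using $u=v=0$ for a further time $2r/\min\{p,q\}$ leads into $\{x\le p,\ y\le q\}$, and $\ell\le a+b$ meanwhile. By Theorem 4.1 with the actions relabeled, the original path costs at least $V_{AB}-Mr$, where $M=(a+b)(1+2/\min\{p,q\})$.

Choose an integer $k$ with $kc_0\ge V_{AB}$, and take $T=kT_0$ in Step 1. Suppose that beliefs start in $A_r$ and enter $D_r$ before their next visit to $A_r$. Then either they enter $D_r$ within $m$ periods, or $\theta_1,\dots,\theta_m$ all avoid $A_r\cup D_r$. In the second case, for $h<r/2$, each of the $k$ blocks of length $T_0$ satisfies (A.7). In both cases the cost is at least $V_{AB}-Mr$. By (a),

$$\sup_{\theta\in A_r}P_\theta\left(\text{enter }D_r\text{ before the next visit to }A_r\right)\le e^{-\omega(V_{AB}-Mr-o(1))}. \tag{A.8}$$

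*Step 5: parts 1 and 2.* Start at $(1,1)$ and let $r'\le r$. Each excursion from $A_{r'}$ lasts at least one period, and $B_r\subset D_{r'}$. So (A.8) gives $E\,\zeta(B_r)\ge e^{\omega(V_{AB}-Mr'-o(1))}$. Since $r'$ is arbitrary, this bound, (A.6), and their mirror images prove part 1.

Next decompose the stationary chain by its last visit to $A_r$, which (A.6) permits. Then $\mu^\varepsilon(D_r)$ is the $\mu^\varepsilon$-integral over $A_r$ of the expected number of visits to $D_r$ before the next visit to $A_r$. By (A.6), (A.8) and the strong Markov property,

$$\mu^\varepsilon(B_r)\le\mu^\varepsilon(D_r)\le\mu^\varepsilon(A_r)\,e^{\omega(V_{BA}-V_{AB}+Mr+o(1))}. \tag{A.9}$$

From $A_r$, having both players use action 1 leads into $A_{r'}$ in a fixed slow time at zero cost. By (b) and stationarity,

$$\mu^\varepsilon(A_{r'})\le\mu^\varepsilon(A_r)\le e^{\omega\,o(1)}\mu^\varepsilon(A_{r'}).$$

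The same holds for $B_r$, and these masses are positive by Step 2 and its mirror image. So the upper and lower limits of $\omega^{-1}\log[\mu^\varepsilon(A_r)/\mu^\varepsilon(B_r)]$ do not depend on $r$. Letting $r\to0$ in (A.9) and its mirror image proves part 2.

*Step 6: part 3.* Let $V_{AB}>V_{BA}$. It suffices to treat $r$ so small that $Mr<V_{AB}-V_{BA}$. Run the stationary chain for $m=\lceil T_0/h\rceil$ periods, with $h<r/2$. If $\theta_m\notin A_r$, then either the chain has visited $D_r$ or its path satisfies (A.7). Hence

$$1-\mu^\varepsilon(A_r)\le(m+1)\mu^\varepsilon(D_r)+e^{-\omega(c_0-o(1))}.$$

By (A.9), there is $c>0$ such that the right side is at most $e^{-c\omega}$ for all large $\lambda$ and small $\varepsilon$. The other case is symmetric. ∎

*Proof (Corollary 4.1).* By (6), $C$ is continuous in $p$ and homogeneous of degree one in $(a,b)$. Let $p<p'$, and take the best staggered path for $p'$. Its lag is less than $T_{p'}$, so $v=1$ and $x<p'$ on an interval of positive length. Its cost is therefore positive, and its $\ell_0$-cost falls strictly when $p'$ is replaced by $p$. The path is feasible for $p$, and Section A.3 shows that $C$ is also the least $\ell_0$-cost. So $C$ is positive and strictly increasing in $p$.

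Finally, $C\le J(T_p)=a[qT_p+p\Psi_q(0)]$, which tends to zero with $p$. Hence $V_{AB}-V_{BA}$ is continuous and strictly decreasing in $p$, positive near 0 and negative near 1. The result follows from Theorem 4.2. ∎

## REFERENCES

1. Aurell, Alexander and Gustav Karreskog (2020) "Stochastic Stability of a Recency Weighted Sampling Dynamic," arXiv:2009.12910.
2. Benaïm, Michel and Jörgen Weibull (2003) "Deterministic Approximation of Stochastic Evolution in Games," *Econometrica*, 71, 873-903.
3. Blume, Lawrence E. (2003) "How Noise Matters," *Games and Economic Behavior*, 44, 251-271.
4. Clarke, Francis (2013) *Functional Analysis, Calculus of Variations and Optimal Control*, Springer, London.
5. Freidlin, M.I. and A.D. Wentzell (1998) *Random Perturbations of Dynamical Systems*, Second Edition, Springer, New York.
6. Fudenberg, Drew and David M. Kreps (1993) "Learning Mixed Equilibria," *Games and Economic Behavior*, 5, 320-367.
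7. Harsanyi, John and Reinhard Selten (1988) *A General Theory of Equilibrium Selection in Games*, MIT Press, Cambridge.
8. Hwang, Sung-Ha and Luc Rey-Bellet (2021) "Positive Feedback in Coordination Games: Stochastic Evolutionary Dynamics and the Logit Choice Rule," *Games and Economic Behavior*, 126; arXiv:1701.04870.
9. Kandori, Michihiro, George Mailath and Rafael Rob (1993) "Learning, Mutation, and Long Run Equilibria in Games," *Econometrica*, 61, 29-56.
10. Margulis, G.A. (1974) "Probabilistic Characteristics of Graphs with Large Connectivity," *Problemy Peredachi Informatsii*, 10, 101-108.
11. Maurey, Bernard (1991) "Some Deviation Inequalities," *Geometric and Functional Analysis*, 1, 188-197.
12. Norman, M. Frank (1968) "Some Convergence Theorems for Stochastic Learning Models with Distance Diminishing Operators," *Journal of Mathematical Psychology*, 5, 61-101.
13. Sandholm, William H. and Mathias Staudigl (2016) "Large Deviations and Stochastic Stability in the Small Noise Double Limit," *Theoretical Economics*, 11, 279-355.
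14. Staudigl, Mathias (2012) "Stochastic Stability in Asymmetric Binary Choice Coordination Games," *Games and Economic Behavior*, 75, 372-401.
15. Williams, Noah (2018) "Stochastic Stability in Discounted Stochastic Fictitious Play," manuscript, University of Wisconsin-Madison, version of January 18.
16. Young, H. Peyton (1993) "The Evolution of Conventions," *Econometrica*, 61, 57-84.
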